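# Entanglement and Benign Overfitting in Quantum Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The test risk of quantum kernel regression peaks when the number of training samples equals the effective feature dimension $p\le 4^n$. Product states on $n$ qubits already reach $p=4^n$, so the position of the peak does not detect entanglement. We ask whether the second descent does: how many noisy labels can a fidelity kernel interpolate with vanishing variance? We prove that the answer, on the exponential scale, is $(\sqrt{12})^n$ for product states and $(\sqrt8)^n$ for the tensor product ansatz. Above these thresholds the variance of interpolation is bounded away from zero with overwhelming probability, for every input distribution. For circuits of depth $L$ on a line the optimal base is $4-e^{-\Theta(L)}$, and no fixed wiring of constant depth reaches $4$. In contrast, superpositions of two product states reach $4$, even when they are arbitrarily close to product states.

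## I. Introduction

A quantum kernel model that fits noisy labels exactly has to absorb the noise in some of its feature directions. An $n$-qubit density matrix offers $4^n$ directions, which suggests that interpolation can be harmless whenever the sample size $N$ is much smaller than $4^n$. We show that this is false unless the encoding entangles an unbounded number of qubits with one another.

### A. Benign Overfitting in Classical Machine Learning

An interpolating model overfits *benignly* if its excess risk vanishes. For sufficiently regular features, this happens when the covariance spectrum has a short head and a long, nearly flat tail [2, 3]. Sharper descriptions are available under a Gaussian ansatz [4] or concentration assumptions on the eigenfunctions [5]. Product kernels with independent input coordinates have been analyzed at polynomial sample sizes [6].

For general feature maps, Holzmüller [7] proved under nondegeneracy conditions that the expected variance of interpolation is at least $\sigma^2N/(p+1-N)$ for $N\le p$. This forces a peak at $N=p$, but it leaves room for benign overfitting whenever $N=o(p)$.

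### B. Double Descent and Benign Overfitting in Quantum Machine Learning

Kempkes *et al.* [8] established the double-descent peak for quantum kernels. Kamisoyama, Nagano and Terashi [1] derived a deterministic equivalent (DE) for the risk of quantum kernel ridge regression (QKRR) at fixed ridge. They compared an entangling ansatz, with $p=4^n$, to a tensor product ansatz (TPA), with $p=3^n$. Benign overfitting has been proved for particular quantum models [9], and for local–global kernels whose number of qubits grows polynomially with $N$ [10].

Two gaps motivate this work.

*Role of Entanglement:* The difference between $3^n$ and $4^n$ in Ref. [1] is not due to entanglement, since a second rotation axis removes it. Ref. [1] proposes studying how entanglement affects spectral decay. Existing work computes spectra of particular product encodings [11, 12], relates entanglement to kernel concentration [13], or measures its effect on effective dimension [14]. To our knowledge, no limit on benign overfitting has been derived from entanglement structure.

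*Arbitrary Input Distributions:* Such a limit must allow arbitrary dependence between the parameters of different qubits, so it cannot assume that a DE holds. It is also not enough to locate most of the trace of the covariance. Interpolation can exploit a flat part of the spectrum that has very small trace.

### C. Our Contributions

1. **Forced Spectral Decay (Section III A).** For product and shallow encodings, we prove an inequality between the first two effective degrees of freedom that holds at every spectral scale.
2. **Variance Floor (Section III B).** We deduce a finite-sample lower bound on the actual variance, for every input distribution and every ridge $\lambda\ge0$.
3. **Sharp Capacities (Sections III C and IV).** We determine the largest exponential growth rate of $N$ that permits benign interpolation, for product, TPA and block-product encodings. For shallow circuits we give upper and lower bounds.

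Section II defines the model, and Section V discusses limitations. The proofs are in the appendices.

## II. Problem Setup

Section II A recalls QKRR, Section II B defines the capacity, and Section II C describes the encodings. Logarithms are natural. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm.

### A. Quantum Kernel Ridge Regression

An *encoding* is a measurable map $u\mapsto\rho(u)=|\psi(u)\rangle\langle\psi(u)|$ into pure $n$-qubit states. Let $x=x(u)\in\mathbb R^{4^n}$ be the coefficient vector of $\rho(u)$ in the normalized Pauli basis. Then $\|x\|=1$, and $x(u)^{\mathsf T}x(u')=\operatorname{Tr}[\rho(u)\rho(u')]$ is the fidelity kernel. For an input distribution $\mu$, put $\Sigma=\mathbb E[xx^{\mathsf T}]$ and $p=\operatorname{rank}\Sigma$.

We observe $N$ i.i.d. inputs with labels $y_i=\operatorname{Tr}[\rho(u_i)O_*]+\varepsilon_i$. The noise is i.i.d., centered and independent of the inputs, with fixed variance $\sigma^2>0$. Let $X$ have rows $x_i^{\mathsf T}$, and let $K=XX^{\mathsf T}$. The estimator is $X^{\mathsf T}(K+N\lambda I)^{-1}y$. Quantities at $\lambda=0$ are defined as limits as $\lambda\downarrow0$.

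### B. Bias–Variance Decomposition and Benign Capacity

Let $\theta_*$ be the coefficient vector of $O_*$, and put $\Pi_\lambda=X^{\mathsf T}(K+N\lambda I)^{-1}X$. Conditionally on $X$, the test risk is $R_\lambda=\mathcal B_\lambda+\mathcal V_\lambda+\sigma^2$, where

$$
\mathcal B_\lambda=\|\Sigma^{1/2}(I-\Pi_\lambda)\theta_*\|^2,\qquad
\mathcal V_\lambda=\sigma^2\,\mathbb E_x\|(K+N\lambda I)^{-1}Xx\|^2 .\tag{1}
$$

The *fitted degrees of freedom* are $F_\lambda=\mathbb E\operatorname{Tr}\Pi_\lambda$, so $F_0=\mathbb E\operatorname{rank}K$. By Jensen's inequality, the expected training error is at least $\sigma^2(1-F_\lambda/N)^2$. Thus a model with expected training error at most $(1-\epsilon)^2\sigma^2$, where $0<\epsilon\le1$, has $F_\lambda\ge\epsilon N$.

**Definition 1 (Benign capacity).** The benign capacity of a class of encodings is the supremum of all $c$ with the following property. Along some sequence $n\to\infty$, there are encodings in the class, input distributions and sample sizes $N\ge c^n$ such that $\mathbb P(K\text{ is invertible})\to1$ and $\mathcal V_0\to0$ in probability.

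The capacity is at most $4$. The definition ignores the bias, which makes upper bounds stronger. Our constructions control the bias as well.

### C. Classes of Encodings

We consider three classes. In each, the dependence on $u$ is arbitrary.

- **$\ell$-block product encodings.** The state is a tensor product over a fixed partition into blocks of $\ell$ qubits. We write $D=2^\ell$. The case $\ell=1$ gives *product encodings*.
- **TPA encodings.** The state is $\bigotimes_jR_X(\vartheta_j(u))|0\rangle$.
- **Encodings with light cones of size $w$.** The state is $U(u)|0^n\rangle$, and there are sets $C_1,\dots,C_n$ of qubits, independent of $u$, such that $U(u)AU(u)^\dagger$ is supported in $C_i$ whenever $A$ acts on qubit $i$. Each $C_i$ has at most $w$ elements, and each qubit lies in at most $w$ of these sets.

Depth counts layers of arbitrary two-qubit gates. A fixed wiring of depth $L\ge1$ has $w\le2^L$, and $w\le2L$ on a line.

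For a set $J$ of qubits and a Hermitian operator $O$ on its complement, write $\rho_J[O]=\operatorname{Tr}_{J^c}[\rho\,(I\otimes O)]$. All three classes have the following property.

**Assumption 1 (Local imbalance).** There are disjoint sets of qubits $J_1,\dots,J_m$, with $m\ge1$. For each $j$ there is a real space of Hermitian operators on $J_j$ with an orthogonal decomposition $W_j=W_j^0\oplus W_j^1$, of dimensions $r_j,s_j\ge1$, and a number $a_j$ with $r_j/(r_j+s_j)<a_j<1$. For all $u$ and $O$,

$$
\rho_{J_j}[O]\in W_j,\qquad \|P_j^0\rho_{J_j}[O]\|_F^2\ge a_j\|\rho_{J_j}[O]\|_F^2 ,\tag{2}
$$

where $P_j^0$ is the orthogonal projection onto $W_j^0$.

If $n_0$ qubits lie outside all the $J_j$, we set

$$
H=n_0\log4+\sum_j\Big[a_j\log\frac{r_j}{a_j}+(1-a_j)\log\frac{s_j}{1-a_j}\Big],\qquad
G=\sum_ja_jr_js_j\log\frac{a_js_j}{(1-a_j)r_j}.\tag{3}
$$

**Proposition 1.** Assumption 1 holds with the following constants.

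| Class | $H$ | $G$ |
|---|---|---|
| Product | $\frac n2\log12$ | $\frac{3n}2\log3$ |
| TPA | $\frac n2\log8$ | $n\log2$ |
| $\ell$-block product | $\frac n\ell\big[\log D+(1-\frac1D)\log(D+1)\big]$ | $\frac n\ell(D-\frac1D)\log(D+1)$ |
| Light cones of size $w$ | $\le n\log4-n4^{-w}/(3w^6)$ | $\le n\,16^{w^3}$ |

See Appendix B for the proof.

## III. Analysis of the Variance

We first constrain the spectrum, then pass from the spectrum to the actual variance, and finally state the capacities.

### A. Forced Spectral Decay

A *weighted covariance* is a nonzero matrix $S=\mathbb E[g(x)xx^{\mathsf T}]$ with $g\ge0$ integrable. We associate with it

$$
Z=S(I+S)^{-1},\qquad d_1=\operatorname{Tr}Z,\qquad d_2=\operatorname{Tr}Z^2 .
$$

For $S=\Sigma/\kappa$, the numbers $d_1,d_2$ are the effective degrees of freedom $\mathrm{df}_1(\kappa),\mathrm{df}_2(\kappa)$ of Ref. [1]. A short head and a long flat tail correspond to $d_2\ll d_1$.

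**Proposition 2 (Forced spectral decay).** Under Assumption 1, every weighted covariance satisfies

$$
\log\frac{d_1^2}{d_2}\le H+G\,\frac{d_2}{d_1}.\tag{4}
$$

This constrains the formula of Ref. [1] directly. For $N<p$, let $\kappa_0>0$ solve $\mathrm{df}_1(\kappa_0)=N$, and put $\eta_0=\mathrm{df}_2(\kappa_0)/N$. The ridgeless limit of the DE variance is $\sigma^2\eta_0/(1-\eta_0)$.

**Corollary 1.** For every input distribution and every $N<p$,

$$
N/\eta_0\le(12\cdot27^{\eta_0})^{n/2}\quad\text{(product)},\qquad
N/\eta_0\le(8\cdot4^{\eta_0})^{n/2}\quad\text{(TPA)}.
$$

If $N^{1/n}\to4$ in the first case, or $N^{1/n}\to3$ in the second, the DE variance is at least $(1/5-o(1))\sigma^2$.

Appendix C proves both statements. For comparison, a flat spectrum with $p/N\to\gamma>1$ has DE variance $\sigma^2/(\gamma-1)$, which tends to zero as $\gamma$ grows.

### B. Variance Floor

The DE of Ref. [1] is not established at $\lambda=0$. To reach the actual risk, we use a comparison that is valid for every feature distribution. It is the reason Proposition 2 allows weights.

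**Proposition 3.** For every encoding, input distribution, $N$ and $\lambda>0$, there is a weighted covariance with $d_1\ge F_\lambda/2$ and

$$
\mathbb P\Big(\mathcal V_\lambda<\frac{\sigma^2d_2}{32N}\Big)\le\exp\Big(-\frac{d_2^2}{32N}\Big).
$$

Combining the two propositions gives our main lower bound.

**Theorem 1 (Variance floor).** Suppose Assumption 1 holds. Let $\mu$ be arbitrary, let $\lambda\ge0$, and suppose $F_\lambda>2e^H$. Put

$$
\eta_*=\frac{F_\lambda}{2N}\cdot\frac{\log(F_\lambda/2)-H}{G}.
$$

Then $\mathcal V_\lambda\ge\sigma^2\eta_*/32$ with probability at least $1-\exp(-N\eta_*^2/32)$.

Proposition 3 and Theorem 1 are proved in Appendix D.

For example, take a product encoding with $K$ almost surely invertible and $N\ge2c^n$, where $c>\sqrt{12}$ is fixed. Then, with probability $1-e^{-\Omega(N)}$,

$$
\mathcal V_0\ge\frac{\sigma^2}{106}\log\frac{c}{\sqrt{12}} .
$$

When $p=4^n$ and $N\asymp c^n$ with $c<4$, the bound of Ref. [7] is exponentially small. By Section II B, a positive floor also remains for every ridge at which the expected training error is at most a fixed fraction, less than one, of $\sigma^2$.

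### C. Benign Capacity

**Theorem 2 (Benign capacities).**

1. Product encodings have capacity $\sqrt{12}$, and TPA encodings have capacity $\sqrt8$.
2. $\ell$-block product encodings have capacity $\big[D(D+1)^{1-1/D}\big]^{1/\ell}$.
3. The capacity of encodings with light cones of size $w$ lies between $4\cdot2^{-2^{-w}}$ and $4\exp\!\big(-4^{-w}/(3w^6)\big)$.
4. Circuits of depth $L$ on a line have capacity $4-e^{-\Theta(L)}$ as $L\to\infty$.
5. For every fixed $t\in(0,1)$, encodings into superpositions of two product states that have fidelity at least $1-t$ with a product state have capacity $4$.

The upper bounds follow from Theorem 1, and the lower bounds from Section IV. Appendix F assembles the proof.

*Origin of $\sqrt{12}$:* A pure qubit carries half of its squared Frobenius norm on the identity. The Pauli expansion of a product state is therefore concentrated on strings of weight about $n/2$, and there are about $\binom n{n/2}3^{n/2}\approx12^{n/2}$ of these. This is the typical-subspace count of quantum source coding [15]. Proposition 2 shows that no reweighting of the inputs and no change of spectral scale exposes a flat tail with a larger growth rate.

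*Type of Entanglement:* Constant-depth circuits can create extensive entanglement across suitable bipartitions, yet their capacity is below $4$. The states in part 5 have at most one ebit across every bipartition, and their capacity is $4$. So the capacity is not governed by entanglement entropy. What limits it is a bound on how many qubits the entanglement can link.

## IV. Encodings That Attain the Bounds

We use three ensembles, each with the random choices regarded as the input $u$.

- **(E1)** Independent blocks of $\ell$ qubits. Each block is a uniformly random stabilizer state followed by independent Haar-random single-qubit unitaries.
- **(E2)** The TPA with independent uniform angles.
- **(E3)** The state $\sqrt{1-t}\,|0\rangle|\alpha\rangle+\sqrt t\,|1\rangle|\beta\rangle$. Here $\alpha$ and $\beta$ are independent tensor products of $n-1$ independent uniform unit vectors in $\mathbb C^2$.

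The use of a branch of small amplitude in (E3) follows Van den Nest [18].

**Proposition 4.** Fix $\ell$ and $t$. For (E1) and (E2), let $N=\lceil c^n\rceil$ with a fixed $1<c<e^{H/n}$, where $H$ is given by Proposition 1. For (E3), let $N=\lfloor4^n/n^2\rfloor$. Then the smallest eigenvalue of $K$ exceeds a positive constant with probability tending to one, and

$$
\mathcal V_0=O_{\mathbb P}(\sigma^2/n),\qquad \sup_{O_*\ne0}\frac{\mathcal B_0}{\|O_*\|_F^2}=O_{\mathbb P}(n/N).
$$

The proof is in Appendix E. An observable with $\|O_*\|\le1$ has $\|O_*\|_F^2\le2^n$, so these models learn all bounded observables once $N\gg n2^n$. In particular, the synthetic TPA model of Ref. [1] has a transition exponentially far from its peak at $N=3^n$.

**Corollary 2.** Take the TPA of Ref. [1], with $n$ layers and $u\sim\mathcal N(0,I_{2n})$, and let $N=\lceil c^n\rceil$.

- If $2<c<\sqrt8$, then $\sup_{\|O_*\|\le1}R_0\to\sigma^2$ in probability.
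- If $\sqrt8<c\le3$, there is $\delta>0$ such that $R_0\ge(1+\delta)\sigma^2$ for every target, with probability $1-e^{-\Omega(N)}$.

## V. Conclusion

*Summary of Contributions:* Entanglement is not needed to place the double-descent peak at $4^n$, but it is needed for harmless interpolation near that sample size. Product encodings lose benign overfitting at $(\sqrt{12})^n$ samples, whatever the input distribution. Every constant-depth wiring also loses it exponentially before $4^n$.

*Limitations:* The results concern the exact fidelity kernel and sample sizes exponential in $n$. They imply no computational advantage, since the kernel of (E3) is easy to evaluate classically. The constant $32$ is not optimized, and the two bounds in Theorem 2(3) have different exponential rates in $w$.

*Future Directions:* We do not know whether the variance of product encodings must diverge, rather than only stay positive, when they interpolate $N=\Theta(4^n)$ labels. The exact capacity at a given depth $L\ge2$ is also open.

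## Appendix A: Table of Notations

| Symbol | Description |
|---|---|
| $n$, $N$, $p$ | Qubits, training samples, rank of $\Sigma$ |
| $\mathcal B_\lambda$, $\mathcal V_\lambda$, $F_\lambda$ | Bias, variance, fitted degrees of freedom |
| $\ell$, $w$, $L$ | Block size, light-cone size, depth |
| $a_j,r_j,s_j$; $H,G$ | Parameters of Assumption 1; constants in Eq. (3) |
| $S$, $Z$ | Weighted covariance and $S(I+S)^{-1}$ |
| $d_1$, $d_2$ | $\operatorname{Tr}Z$ and $\operatorname{Tr}Z^2$ |

## Appendix B: Local Imbalance of Product and Shallow Encodings

This appendix proves Proposition 1.

### 1. Block-product and TPA encodings

Let the $J_j$ be the blocks, and let $W_j^0$ be spanned by the identity. Each $\rho_{J_j}[O]$ is a multiple of a pure state of the block, so Eq. (2) holds with equality for $a_j=1/D$. We have $r_j=1$ and $s_j=D^2-1$. For the TPA we may take $W_j=\operatorname{span}\{I,\sigma_y,\sigma_z\}$, so that $s_j=2$. Substitution in Eq. (3) gives the first three rows of the table.

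### 2. Bounded light cones

Fix a qubit $i$ and define

$$
B=C_i,\qquad T=\{i':C_{i'}\cap B\neq\emptyset\},\qquad J=\bigcup_{i'\in T}C_{i'} .
$$

These sets do not depend on $u$. Write $\mathcal A_E$ for the algebra of operators on a set $E$ of qubits. Fix $u$, and let $\mathcal M=U\mathcal A_TU^\dagger\subseteq\mathcal A_J$.

The algebra $\mathcal A_B$ commutes with $U\mathcal A_{T^c}U^\dagger$, whose commutant is $\mathcal M$. Hence $\mathcal A_B\subseteq\mathcal M\subseteq\mathcal A_J$. These are unital inclusions of full matrix algebras. The Hilbert space of $J$ therefore factorizes as $\mathcal H_B\otimes\mathcal H'\otimes\mathcal H''$, where $\mathcal M$ consists of all operators on the first two factors.

The vector $\psi$ is fixed by $U|0\rangle\langle0|_TU^\dagger$, a minimal projection of $\mathcal M$. Thus $\psi=\phi\otimes\chi$ with unit vectors $\phi\in\mathcal H_B\otimes\mathcal H'$ and $\chi\in\mathcal H''\otimes\mathcal H_{J^c}$. It follows that $\rho_J[O]=|\phi\rangle\langle\phi|\otimes Y$ for some operator $Y$ on $\mathcal H''$.

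Let $W$ be the space of all Hermitian operators on $J$. Let $W^0$ consist of those that act as the identity on $B$. With $\rho_B$ the reduced state on $B$,

$$
\|P^0\rho_J[O]\|_F^2=2^{-|B|}\|\operatorname{Tr}_B\rho_J[O]\|_F^2=2^{-|B|}\operatorname{Tr}[\rho_B^2]\;\|\rho_J[O]\|_F^2 .
$$

The state $\rho_B$ is supported in the range of $U|0\rangle\langle0|_iU^\dagger$, which is a projection on $B$ of rank $2^{|B|-1}$. So $\operatorname{Tr}\rho_B^2\ge2^{1-|B|}$. Equation (2) therefore holds with $a=2v$, where $v=4^{-|B|}=r/(r+s)$.

The bracket in the definition of $H$ equals $|J|\log4$ minus

$$
2v\log2+(1-2v)\log\frac{1-2v}{1-v}\ \ge\ (2\log2-1)v\ \ge\ \frac{4^{-w}}3 .
$$

Since $|J|\le w^3$ and $v\le1/4$, the corresponding term of $G$ is at most $\frac12\,16^{|J|}\log3\le16^{w^3}$.

As $i$ varies, each qubit belongs to at most $w^3$ of the $n$ sets $J$. Each such set therefore meets at most $w^6$ of them, itself included. A greedy choice gives at least $n/w^6$ disjoint sets, which yields the last row. ∎

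## Appendix C: Derivation of the Spectral Inequality

By Eq. (2), all feature vectors lie in $W=W_1\otimes\dots\otimes W_m\otimes\mathbb R^{4^{n_0}}$. We regard $S$ and $Z$ as operators on $W$. Put $b_j=\operatorname{Tr}[(I-P_j^0)Z]$.

**Lemma C.1.** For every $j$, $\;b_j\le(1-a_j)d_1+a_jr_js_j\,d_2$.

*Proof.* We drop the index $j$. For $M\succeq0$, let $\Phi(M)=\operatorname{Tr}[M(I+M)^{-1}]$. This function is increasing and concave, because the matrix inverse is operator decreasing and operator convex. It satisfies $\Phi(YY^{\mathsf T})=\Phi(Y^{\mathsf T}Y)$. It is also subadditive, since

$$
\Phi(M+M')=\operatorname{Tr}[M(I+M+M')^{-1}]+\operatorname{Tr}[M'(I+M+M')^{-1}]\le\Phi(M)+\Phi(M').
$$

Choose orthonormal bases $\{E_\alpha\}_{\alpha\in\mathcal I_0}$ of $W_j^0$ and $\{E_\alpha\}_{\alpha\in\mathcal I_1}$ of $W_j^1$. On the tensor product of the remaining factors, define the linear maps $Y_\alpha:O\mapsto S^{1/2}(E_\alpha\otimes O)$. Then

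$$
\|Y_\alpha O\|^2=\mathbb E\big[g\cdot\big(\operatorname{Tr}[E_\alpha\,\rho_J[O]]\big)^2\big].
$$

With $c=(1-a)/a$, Eq. (2) gives

$$
\sum_{\mathcal I_1}Y_\alpha^{\mathsf T}Y_\alpha\preceq c\sum_{\mathcal I_0}Y_\alpha^{\mathsf T}Y_\alpha .\tag{C1}
$$

Put $A=\sum_{\mathcal I_0}Y_\alpha Y_\alpha^{\mathsf T}$ and $B=\sum_{\mathcal I_1}Y_\alpha Y_\alpha^{\mathsf T}$. Then $A+B=S$ and

$$
b=\operatorname{Tr}[B(I+S)^{-1}]\le\Phi(B).
$$

Let $\theta=rs/c$. We apply subadditivity, concavity, Eq. (C1), subadditivity and concavity, in that order:

$$
\begin{aligned}
\Phi(B)&\le\sum_{\mathcal I_1}\Phi(Y_\alpha^{\mathsf T}Y_\alpha)
\le s\,\Phi\Big(\frac1s\sum_{\mathcal I_1}Y_\alpha^{\mathsf T}Y_\alpha\Big)
\le s\,\Phi\Big(\frac cs\sum_{\mathcal I_0}Y_\alpha^{\mathsf T}Y_\alpha\Big)\\
&\le s\sum_{\mathcal I_0}\Phi\Big(\frac csY_\alpha Y_\alpha^{\mathsf T}\Big)
\le c\,\theta\,\Phi(A/\theta).
\end{aligned}
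$$

One more use of concavity gives

$$
\frac b{1-a}=b+\frac bc\le\Phi(B)+\theta\,\Phi(A/\theta)\le(1+\theta)\,\Phi\Big(\frac S{1+\theta}\Big).
$$

For each eigenvalue $\xi$ of $S$,

$$
\frac{(1+\theta)\xi}{1+\theta+\xi}-\frac\xi{1+\xi}=\frac{\theta\xi^2}{(1+\theta+\xi)(1+\xi)}\le\theta\Big(\frac\xi{1+\xi}\Big)^2 .
$$

Hence $b\le(1-a)(d_1+\theta d_2)$. Finally, $(1-a)\theta=ars$. ∎

**Proof of Proposition 2.** Let $\omega_j$ have eigenvalue $a_j/r_j$ on $W_j^0$ and eigenvalue $(1-a_j)/s_j$ on $W_j^1$. Both $\omega=\bigotimes_j\omega_j\otimes4^{-n_0}I$ and $\zeta=Z/d_1$ are density matrices on $W$. The von Neumann entropy dominates the Rényi-2 entropy, and relative entropy is nonnegative. Therefore

$$
\log\frac{d_1^2}{d_2}\le-\operatorname{Tr}[\zeta\log\zeta]\le-\operatorname{Tr}[\zeta\log\omega]
=n_0\log4+\sum_j\Big[\log\frac{r_j}{a_j}+\frac{b_j}{d_1}\log\frac{a_js_j}{(1-a_j)r_j}\Big].
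$$

The last logarithm is positive by Assumption 1. Inserting Lemma C.1 gives Eq. (4). ∎

**Proof of Corollary 1.** Take $S=\Sigma/\kappa_0$, so that $d_1=N$ and $d_2=N\eta_0$. The two inequalities are then Eq. (4).

Suppose that the encoding is a product and $N^{1/n}\to4$. The entropy of $\zeta$ is at least $\log N=n\log4-o(n)$. By subadditivity of entropy, the marginal of $\zeta$ on some $W_j$ has entropy $\log4-o(1)$. This marginal tends to the maximally mixed state, so $b_j/d_1\to3/4$. Lemma C.1 gives $b_j/d_1\le\frac12+\frac32\eta_0$.

For the TPA the same argument gives $\frac23-o(1)\le\frac12+\eta_0$. In both cases $\eta_0\ge\frac16-o(1)$, which proves the claim. ∎

## Appendix D: From the Spectrum to the Variance

We prove Proposition 3 in four steps. Write $\Lambda=N\lambda>0$ and $\Pi=\Pi_\lambda$. The weights in Step 1 are a regularized form of Tyler's scatter equation [16]. The conditioning in Step 3 is the passage to a spread measure used in sunflower arguments [17].

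**Step 1: Choice of weights.** Consider the map

$$
S\mapsto N\,\mathbb E\,\frac{xx^{\mathsf T}}{\Lambda+x^{\mathsf T}(I+S)^{-1}x}.
$$

It is continuous, increasing in the positive semidefinite order, and bounded by $N\Sigma/\Lambda$. Its iterates from $0$ therefore increase to a fixed point $S$, which is a weighted covariance. Put

$$
A=I+S,\qquad z_i=\frac{A^{-1/2}x_i}{\sqrt{\Lambda+x_i^{\mathsf T}A^{-1}x_i}} .
$$

Then $Z=I-A^{-1}=N\,\mathbb E[z_iz_i^{\mathsf T}]$ and $\|z_i\|\le1$. In particular, $0<d_2\le d_1\le N$.

**Step 2: Two expectation bounds.** We show that

$$
F_\lambda\le2d_1,\qquad \mathbb E\operatorname{Tr}[Z\Pi]\ge d_2/2.\tag{D1}
$$

Let $K_q=XA^{-q}X^{\mathsf T}+\Lambda I$ for $q=0,1,2$. Since $K_0\succeq K_1$ and $(K_1^{-1})_{ii}\ge1/(K_1)_{ii}$,

$$
\operatorname{Tr}[A^{-1}\Pi]=\operatorname{Tr}[K_0^{-1}(K_1-\Lambda I)]\le N-\Lambda\operatorname{Tr}K_1^{-1}\le\sum_i\|z_i\|^2 .
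$$

The right side has mean $d_1$. Adding $\operatorname{Tr}[Z\Pi]\le d_1$ proves the first bound.

The block matrix $\begin{pmatrix}K_0&K_1\\K_1&K_2\end{pmatrix}$ is positive semidefinite, so $K_2\succeq K_1K_0^{-1}K_1$. Consequently

$$
\operatorname{Tr}[Z\Pi]=N-\operatorname{Tr}[K_0^{-1}K_1]\ge\operatorname{Tr}[K_1^{-1}(K_1-K_2)]=\operatorname{Tr}[R^{-1}T].
$$

Here $R$ and $T$ are obtained from $K_1$ and $K_1-K_2$ by multiplying on both sides by $\operatorname{diag}(K_1)^{-1/2}$. Thus $R_{ii}=1$, $R_{ij}=z_i^{\mathsf T}z_j$ for $i\ne j$, and $T_{ij}=z_i^{\mathsf T}Zz_j$. Using $T\succeq0$ and $R^{-1}\succeq I-R/4$, we obtain

$$
\mathbb E\operatorname{Tr}[Z\Pi]\ge\frac34\sum_i\mathbb ET_{ii}-\frac14\sum_{i\neq j}\mathbb E[R_{ij}T_{ij}]
=\frac34d_2-\frac{N-1}{4N}\operatorname{Tr}Z^3\ge\frac{d_2}2 .
$$

**Step 3: Conditioning on small variance.** Put $v=d_2/(32N)$ and $t=d_2^2/(32N)$. The event $\mathcal E=\{\mathcal V_\lambda<\sigma^2v\}$ is invariant under permutations of the rows of $X$. Suppose, for a contradiction, that $\mathbb P(\mathcal E)>e^{-t}$.

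We fix rows one at a time, leaving the other rows i.i.d. If some value of the next row more than doubles the current probability of $\mathcal E$, we fix that value and continue. Probabilities are at most one, so the procedure stops after $k\le t/\log2\le3t/2<N$ rows.

Let $\nu$ be the law of $X$ with these $k$ rows fixed and the remaining *free* rows conditioned on $\mathcal E$. By the stopping rule and symmetry, each free row has, under $\nu$, density at most $2$ with respect to the law of $x$.

Let $\varphi=\operatorname{Tr}[Z\Pi]$. At fixed $\Lambda$, adding a row $x$ increases $\Pi$ by

$$
\frac{(I-\Pi)xx^{\mathsf T}(I-\Pi)}{\Lambda+x^{\mathsf T}(I-\Pi)x},
$$

which is positive semidefinite and has trace at most one. Replacing one row therefore changes $\varphi$ by at most one.

Let $\mathbb E'$ denote expectation after fixing the $k$ rows but before conditioning. By Eq. (D1), $\mathbb E'\varphi\ge d_2/2-k$. The bounded-differences inequality [19] gives $\mathbb E'e^{h(\mathbb E'\varphi-\varphi)}\le e^{Nh^2/8}$ for all $h>0$. We condition on an event of probability at least $e^{-t}$, so Jensen's inequality yields

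$$
\mathbb E'\varphi-\mathbb E_\nu\varphi\le\inf_{h>0}\Big(\frac th+\frac{Nh}8\Big)=\sqrt{Nt/2}=\frac{d_2}8 .
$$

Hence

$$
\mathbb E_\nu\varphi\ge\tfrac38d_2-k.\tag{D2}
$$

**Step 4: Two independent training sets.** Let $X_0$ and $Y$ contain the fixed and free rows, respectively. Define

$$
\Gamma=\Lambda(X_0^{\mathsf T}X_0+\Lambda I)^{-1},\qquad M=\Lambda I+Y\Gamma Y^{\mathsf T},\qquad \Xi=\Gamma^{1/2}Y^{\mathsf T}M^{-1}Y\Gamma^{1/2}.
$$

The Woodbury identity gives

$$
\Pi=(I-\Gamma)+\Gamma^{1/2}\,\Xi\,\Gamma^{1/2},\qquad M^{-1}Y\Gamma=Y(X^{\mathsf T}X+\Lambda I)^{-1}.\tag{D3}
$$

By the second identity, $M^{-1}Y\Gamma x$ is a subvector of the vector $(K+\Lambda I)^{-1}Xx$ in Eq. (1).

Draw $X$ and $X'$ independently from $\nu$. Put $C=M^{-1}Y\Gamma Y'^{\mathsf T}$, and define $C'$ by exchanging the two samples. Given $X\in\mathcal E$, the density bound shows that each column of $C$ has mean squared norm at most $2v$. Since $\operatorname{Tr}[\Xi\,\Xi']=\operatorname{Tr}[CC']$,

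$$
\|\mathbb E_\nu\Xi\|_F^2=\mathbb E\operatorname{Tr}[CC']\le\tfrac12\mathbb E\big(\|C\|_F^2+\|C'\|_F^2\big)\le2Nv=\frac{d_2}{16}.
$$

The deterministic matrix $I-\Gamma$ has rank at most $k$, and $0\preceq\Gamma\preceq I$. The first identity in Eq. (D3) and the Cauchy–Schwarz inequality give

$$
\mathbb E_\nu\varphi\le k+\|Z\|_F\,\|\mathbb E_\nu\Xi\|_F\le k+\frac{d_2}4 .
$$

Together with Eq. (D2), this forces $2k\ge d_2/8$. But $2k\le3t\le3d_2/32$, because $d_2\le N$. This contradiction proves Proposition 3. ∎

**Proof of Theorem 1.** Let $\lambda>0$, and take $S$ from Proposition 3. Since $d_2\le d_1$, Eq. (4) gives $d_2\ge d_1(\log d_1-H)/G$. As $d_1\ge F_\lambda/2>e^H$, we have $d_2\ge N\eta_*$, and Proposition 3 gives the claim.

For $\lambda=0$, note that $\mathcal V_\lambda=\sigma^2\operatorname{Tr}[(K+N\lambda I)^{-2}X\Sigma X^{\mathsf T}]\le\mathcal V_0$ and that $F_\lambda\uparrow F_0$ as $\lambda\downarrow0$. The bound therefore passes to the limit. ∎

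## Appendix E: Benign Interpolation Below the Capacity

We split the spectrum into a head and a tail, as in Refs. [2, 3], and control the tail by the decoupling method of Ref. [22]. We use two known bounds for independent positive semidefinite $d\times d$ matrices $T_i$. First [20], for a universal constant $C$,

$$
\mathbb E\Big\|\sum T_i\Big\|\le2\Big\|\sum\mathbb ET_i\Big\|+C\log(2d)\,\mathbb E\max_i\|T_i\| .\tag{E.1}
$$

Second [21], if $\sum\mathbb ET_i=NI$ and $\|T_i\|\le b$, then $\sum T_i\succeq\frac N2I$ except with probability at most $de^{-N/(8b)}$.

### 1. A sufficient condition

Let $N\le4^n$ and $\tau=1/(n^2N)$. Let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalue greater than $\tau$, and let $k=\operatorname{rank}P$.

**Lemma E.1.** The conclusions of Proposition 4 hold if the following are true for all large $n$ and some constant $c_0>0$.

- (a) The component of $x$ in each eigenspace of $\Sigma$ has almost surely constant norm.
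- (b) $k\le N/n^3$.
- (c) There is an orthogonal projection $Q\preceq I-P$ such that $\|Qx\|^2$ is almost surely a constant $\ge c_0$. Moreover, for independent $x,x'$, we have $|x^{\mathsf T}Qx'|\le Y_1\cdots Y_m$ with $m\ge c_0n$, where the $Y_j$ are i.i.d. with a fixed law on $[0,1)$.

*Proof.* **Step 1: Upper bound on the tail.** Let $K_{\rm tail}=X(I-P)X^{\mathsf T}$. Applying Eq. (E.1) to $(I-P)x_ix_i^{\mathsf T}(I-P)$ gives $\mathbb E\|K_{\rm tail}\|=O(n)$.

**Step 2: Lower bound on $K$.** Let $\Delta$ be the off-diagonal part of $XQX^{\mathsf T}$. Choose a fixed $q$ with $(\mathbb EY_1^q)^{c_0}\le4^{-3}$. Markov's inequality gives

$$
N^2\,\mathbb P(|\Delta_{12}|>n^{-2})\le n^{2q}4^{-n}.
$$

Put $L_i=\sum_j\min(\Delta_{ij}^2,n^{-4})$. Given $x_i$, its terms are independent and have means at most $\tau$. Using $e^y\le1+2y$ on $[0,1]$, we get $\mathbb Ee^{n^4L_i}\le e^{2n^4N\tau}$. Hence $\mathbb E\max_iL_i\le2N\tau+n^{-4}\log N$. Since $|\Delta_{ij}|\le1$, the two estimates give

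$$
\mathbb E\max_i\sum_j\Delta_{ij}^2=O(n^{-2}).
$$

Fix $T\subseteq\{1,\dots,N\}$ and condition on the samples outside $T$. The rows of the submatrix $\Delta_{T,T^c}$ are independent. Each has second-moment matrix $X_{T^c}Q\Sigma QX_{T^c}^{\mathsf T}\preceq\tau\,(K_{\rm tail})_{T^c,T^c}$. Equation (E.1) now gives

$$
\mathbb E\|\Delta_{T,T^c}\|^2\le2N\tau\,\mathbb E\|K_{\rm tail}\|+O(n)\,O(n^{-2})=O(1/n).
$$

The matrix $\Delta$ is four times the average of $\Delta_{T,T^c}$, padded with zeros, over a uniformly random $T$. So $\mathbb E\|\Delta\|\to0$. With probability tending to one, $K\succeq XQX^{\mathsf T}\succeq(c_0/2)I$.

**Step 3: The head.** If $k\ge1$, the vector $\Sigma^{-1/2}Px$ is isotropic in the range of $P$, and by (a) its squared norm is $k$. The second matrix bound and (b) give $P\Sigma P\preceq\frac2NPX^{\mathsf T}XP$ with probability tending to one. This is trivial if $k=0$. On this event, every vector $g$ satisfies

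$$
g^{\mathsf T}\Sigma g\le\frac2N\|XPg\|^2+\tau\|g\|^2.\tag{E.2}
$$

**Step 4: Bias and variance.** Take $g=(I-\Pi_0)\theta_*$. Then $Xg=0$, so $XPg=-X(I-P)g$, and $\|g\|\le\|O_*\|_F$. Equation (E.2) gives

$$
\mathcal B_0\le\big(2\|K_{\rm tail}\|/N+\tau\big)\|O_*\|_F^2=O_{\mathbb P}(n/N)\,\|O_*\|_F^2 .
$$

Summing Eq. (E.2) over the columns of $X^{\mathsf T}K^{-1}$ gives

$$
\mathcal V_0/\sigma^2\le\frac2N\|XPX^{\mathsf T}K^{-1}\|_F^2+\tau\operatorname{Tr}K^{-1}.
$$

The matrix $XPX^{\mathsf T}K^{-1}=I-K_{\rm tail}K^{-1}$ has rank at most $k$ and norm $O_{\mathbb P}(n)$. The right side is therefore $O_{\mathbb P}(kn^2/N+N\tau)=O_{\mathbb P}(1/n)$. ∎

### 2. Proof of Proposition 4

*Ensembles (E1) and (E2).* Let $m$ be the number of blocks, with $D=2$ for (E2). Then $\Sigma=\omega^{\otimes m}$, where $\omega$ is the covariance of one block.

Stabilizer states form a 2-design [23], and this persists after applying an independent random unitary. So for (E1), $\omega$ has eigenvalue $1/D$ on the identity and $1/(D(D+1))$ on traceless operators. For (E2), its nonzero eigenvalues are $1/2,1/4,1/4$. In both cases the entropy of $\omega$ is $H/m$.

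The component of $x$ that is traceless on a set $T$ of blocks, and proportional to the identity on the others, has squared norm $D^{-(m-|T|)}(1-1/D)^{|T|}$. This proves (a).

The trace $\operatorname{Tr}[P\Sigma]$ is the probability that a sum of $m$ bounded i.i.d. variables, with total mean $H$, is less than $\log(1/\tau)=n\log c+O(\log n)$. By Hoeffding's inequality it is $e^{-\Omega(n)}$. Hence $k\le\operatorname{Tr}[P\Sigma]/\tau\le n^2Ne^{-\Omega(n)}$, which proves (b).

Take $Q=I-P$, so that $\|Qx\|^2=1-e^{-\Omega(n)}$. Let $f_j$ be the fidelity between the $j$-th blocks of two independent states. Then $x^{\mathsf T}Qx'$ is a sum of some of the terms $D^{-(m-|T|)}\prod_{j\in T}(f_j-1/D)$. We may therefore take $Y_j=1/D+|f_j-1/D|\le1$. Equality requires $f_j=1$, or $D=2$ and $f_j=0$. Both events have probability zero, because the law of a block state has no atoms. This proves (c).

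*Ensemble (E3).* The density matrix is the sum of a diagonal part,

$$
(1-t)\,|0\rangle\langle0|\otimes|\alpha\rangle\langle\alpha|+t\,|1\rangle\langle1|\otimes|\beta\rangle\langle\beta|,
$$

and an off-diagonal part,

$$
\sqrt{t(1-t)}\,\big(|0\rangle\langle1|\otimes|\alpha\rangle\langle\beta|+\text{h.c.}\big).
$$

Let $Q$ project onto the off-diagonal operators, a real space of dimension $4^n/2$. The vector $\alpha\otimes\bar\beta$ is isotropic, and the global phase of $\alpha$ is uniform. The off-diagonal part is therefore isotropic and uncorrelated with the diagonal part. Its squared norm is $2t(1-t)$, so its eigenvalue is $4t(1-t)4^{-n}\le\tau$. Also,

$$
x^{\mathsf T}Qx'=2t(1-t)\operatorname{Re}\big[\langle\alpha|\alpha'\rangle\langle\beta'|\beta\rangle\big].
$$

Thus (c) holds with $Y_j=|\langle\alpha_j|\alpha_j'\rangle|$.

The diagonal part is its constant mean plus two independent centered terms. These three pieces lie in mutually orthogonal subspaces. The centered terms are the traceless parts of two copies of (E1) with $\ell=1$, scaled by $1-t$ and $t$. This gives (a). It also shows that the square roots of the eigenvalues of the diagonal part sum to at most $(2^{-1/2}+3\cdot6^{-1/2})^{n-1}\le1.94^n$. Hence $k\le\tau^{-1/2}\,1.94^n\le3.88^n$, which gives (b). ∎

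## Appendix F: Proofs of Theorem 2 and Corollary 2

**Upper bounds in Theorem 2.** By Proposition 1, each class in parts 1–3 has $H\le hn$ and $G=O(n)$, where $e^h$ is the claimed upper bound. Suppose that $N\ge c^n$ with $c>e^h$, and that $K$ is invertible with probability tending to one. Then $F_0\ge N/2$ for large $n$, so $\eta_*$ is bounded below by a positive constant. Theorem 1 shows that $\mathcal V_0$ cannot tend to zero in probability. Part 4 uses $w\le2L$, and part 5 uses $\operatorname{rank}K\le4^n$.

**Lower bounds in Theorem 2.** Parts 1, 2 and 5 follow from Proposition 4. For part 3, ensemble (E1) with $\ell=w$ has light cones of size $w$, and

$$
\big[D(D+1)^{1-1/D}\big]^{1/\ell}\ge D^{(2-1/D)/\ell}=4\cdot2^{-2^{-\ell}} .
$$

For part 4, every stabilizer state is a graph state up to single-qubit unitaries [24]. In $\ell$ alternating layers of nearest-neighbor swaps on $\ell$ qubits, each pair is swapped exactly once [25]. Merging a controlled-$Z$ gate into the swap of each edge prepares any graph state. So (E1) with $\ell=L$ has depth at most $L$ on a line, and the capacity is at least $4\cdot2^{-2^{-L}}$. ∎

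**Proof of Corollary 2.** In this model the angles are $\vartheta_j=n(u_j+u_{j+n})$, which are independent $\mathcal N(0,2n^2)$ variables. Modulo $2\pi$, each has density

$$
1+2\sum_{q\ge1}e^{-q^2n^2}\cos q\vartheta=1+O(e^{-n^2})
$$

with respect to the uniform law. Since $N\le3^n$, the training and test laws have densities $1+o(1)$, uniformly, with respect to those of (E2). Proposition 4 and $\|O_*\|_F^2\le2^n$ give the first claim.

The features span a space of dimension $3^n$. A nonzero trigonometric polynomial vanishes only on a null set, so every proper subspace of this span has probability zero. Thus $K$ is almost surely invertible for $N\le3^n$, and $F_0=N$. Theorem 1 gives the second claim. ∎
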